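\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\Rad{\mathcal R}
\def\GG{\mathcal G}
\def\TT{\mathcal T}
\def\Efix{E_m^{\rm fix}}
\def\Elin{E_m^{\rm lin}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}
\title{Rates of Uniform Approximation by ReLU Shallow Networks with a Fixed Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shallow ReLU networks with $m$ neurons approximate the unit ball of the H\"older space $W_\infty^r([-1,1]^d)$ uniformly with rate $m^{-r/d}$ when $r<(d+3)/2$. For smooth activations, and for ReLU in $L_2$, this rate is attained by a linear operator with a hidden layer chosen in advance. We prove that for ReLU in the uniform norm this is false in every dimension $d\ge2$. The error of the best linear operator has the exact order $m^{-r/(d+1/2)}$ for $0<r<2d+1$. A Besicovitch set shows that every fixed hidden layer loses a factor of at least $(\log m)^{r/(4d)}$, however the outer weights are chosen. For $d\ge8$ it loses a power of $m$: the best exponent lies between $r/(d+1/4)$ and $r/(d+\kappa_d)$, where $\kappa_d>0$ and $\kappa_d\to1/4$ as $d\to\infty$. The lower bounds assume nothing about the positions of the neurons or the sizes of the weights.
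\end{abstract}

\noindent{\it Keywords}: shallow neural networks, ReLU, uniform approximation, H\"older space, linear operators, Besicovitch set

\noindent{\it Mathematics Subject Classification (2020)}: 41A25, 41A46, 42B15, 68T07

\section{Introduction}

Let $\sigma(t)=\max\{0,t\}$ and $D=[-1,1]^d$. A shallow ReLU network with $m$ neurons produces a function in
\[
H_m=\Big\{\sum_{i=1}^m\beta_i\sigma(\alpha_i\cdot x-b_i):\ \alpha_i\in\RR^d,\ b_i,\beta_i\in\RR\Big\}.
\]
We call the pairs $(\alpha_i,b_i)$ the hidden layer and the numbers $\beta_i$ the outer weights. The standard benchmark for these networks is the uniform error on the following class.

\begin{definition}
Let $r=n+\gamma$ with $n\in\ZZ_+$ and $0<\gamma\le1$. The H\"older space $W_\infty^r(D)$ consists of the functions in $C^n(D)$ whose derivatives of order $n$ are H\"older continuous with exponent $\gamma$. Its norm is the maximum of the $C^n$ norm and these H\"older constants. Its unit ball is denoted by $U^r$.
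\end{definition}

For smooth non-polynomial activations, Mhaskar \cite{Mhaskar} obtained the rate $m^{-r/d}$ on $U^r$. His hidden layer does not depend on the target function, and his outer weights depend on it linearly. For ReLU, Mao and Zhou \cite{MaoZhou} combined the Jackson operator with the sampling method of \cite{KB} and obtained $m^{-\frac rd\frac{d+2}{d+4}}$, up to logarithms, for integers $r\le d/2+2$. Yang and Zhou \cite{YangZhou}, using a discrepancy theorem of Siegel \cite{Siegel}, improved this to
\begin{equation}\label{free}
E_m:=\sup_{f\in U^r}\inf_{g\in H_m}\|f-g\|_{L_\infty(D)}\le Cm^{-r/d},\qquad 0<r<\frac{d+3}2 ;
\end{equation}
see also \cite{MSX}. These ReLU constructions all select the neurons after seeing $f$.

There are good reasons to expect this selection to be unnecessary. Polynomials and splines with fixed knots approximate $U^r$ with the optimal order by linear operators. For Sobolev classes in $L_2$ and the same range of $r$, fixed ReLU neurons give the rate $m^{-r/d}$, by work of DeVore, Oskolkov and Petrushev \cite{DOP,Petrushev} and of Liu, Mao and Xu \cite{LiuMaoXu}. Such linearized networks are studied further in \cite{LiMaoXu,LiuMaoXu2}. The classical proof that fixed neurons are worse than free ones \cite{Barron} applies to classes with large Kolmogorov widths. It says nothing about $U^r$, whose widths have order $m^{-r/d}$.

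This paper shows that the expectation is wrong, and measures the loss. To our knowledge, no earlier lower bound separates the best fixed hidden layer from a free one on $U^r$ in the uniform norm.

The mechanism is geometric. Suppose a network reproduces an oscillation on part of a thin slab, using few neurons aligned with the slab. Their kinks continue along the whole slab and leave a small error there. If many slabs are disjoint in one region and overlap heavily in another, a bounded target in the first region creates a large error in the second. This use of overlapping slabs and random signs comes from Fefferman's counterexample for the ball multiplier \cite{Fefferman}. The main difficulty here is that neurons may cluster and carry arbitrarily large weights that cancel. We overcome it with an interpolation theorem for the Radon transform which needs no separation of the nodes.

\section{Main Results}

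We compare $E_m$ with
\begin{align*}
\Efix&=\inf_{(\alpha_i,b_i)_{i=1}^m}\ \sup_{f\in U^r}\ \inf_{\beta\in\RR^m}\Big\|f-\sum_{i=1}^m\beta_i\sigma(\alpha_i\cdot x-b_i)\Big\|_{L_\infty(D)},\\
\Elin&=\inf_T\ \sup_{f\in U^r}\|f-Tf\|_{L_\infty(D)},
\end{align*}
where $T$ runs over all linear maps on $W_\infty^r(D)$ with values in $H_m$. The constants in the theorems depend only on $d$, $r$ and, where it appears, $\varepsilon$. The proofs are in Section \ref{proofs}.

The first result determines the accuracy of the best operator of Jackson type for ReLU networks.

\begin{theorem}\label{linear}
Let $d\ge2$ and $0<r<2d+1$. Then
\[
c\,m^{-\frac r{d+1/2}}\le\Elin\le C\,m^{-\frac r{d+1/2}}.
\]
\end{theorem}

The operator in the upper bound is explicit. The lower bound covers least squares and ridge regression on any fixed family of ReLU features.

The second result allows the outer weights to depend on $f$ in any way.

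\begin{theorem}\label{besicovitch}
Let $d\ge2$ and $r>0$. Then
\[
\Efix\ge c\,m^{-\frac rd}(\log m)^{\frac r{4d}}.
\]
\end{theorem}

So no fixed hidden layer attains (\ref{free}). The third result shows that the loss is a power of $m$ in high dimensions, and determines this power asymptotically. Put
\[
\kappa_d=\max_{2\le k<d}\ \frac{(k-1)\big(\frac1k-\frac3{d-k+1}\big)}{4+\frac{14}{d-k}} .
\]
The choice $k=2$ shows that $\kappa_d>0$ for $d\ge8$. The choice $k=\lceil\sqrt d\,\rceil$ gives $\kappa_d=\frac14-O(d^{-1/2})$.

\begin{theorem}\label{fixed}
Let $0<r\le2d+\frac12$ and $\varepsilon>0$. If $d\ge8$, then
\[
c\,m^{-\frac r{d+\kappa_d}}\le\Efix\le C\,m^{-\frac r{d+1/4}+\varepsilon}.
\]
The upper bound holds for all $d\ge2$, and the lower bound holds for all $r>0$.
\end{theorem}

For large $d$ and $r<(d+3)/2$, accuracy $N^{-r}$ is therefore reached with $O(N^d)$ free neurons. It requires about $N^{d+1/4}$ fixed neurons, and $N^{d+1/2}$ neurons if the method is linear.

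\section{Error Decomposition and Preliminary Analysis}

We write $x=(x_1,x')$ with $x'=(x_2,\dots,x_d)$, and $\br x=(1+|x|^2)^{1/2}$. In any dimension, $\chi$ denotes a smooth radial function equal to $1$ on $|x|\le1/2$ and to $0$ on $|x|\ge1$. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, and the spectrum of $f$ is the support of $\hat f$. The total variation of a signed measure $\nu$ is $\|\nu\|$, and $\nu(g)=\int g\,d\nu$.

Constants never depend on $m$, the target function or the neurons. The symbol $O(m^{-\infty})$ means $O(m^{-A})$ for every $A$. We may assume that $m$ is large.

\subsection{Tools for the upper bounds}

Extend $f\in U^r$ by a bounded linear operator to a function supported in $[-2,2]^d$ \cite[Chapter VI]{Stein}. Let $\widehat{P_Nf}(\xi)=\chi(\xi/N)\hat f(\xi)$. Take a small $\varepsilon>0$ and powers of two $N_0\asymp m^\varepsilon$ and $N_1\le m^{1/d}$. With $N$ running over powers of two,
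\begin{equation}\label{decomp}
f=P_{N_0}f+\sum_{N_0<N\le N_1}(P_N-P_{N/2})f+O(N_1^{-r}).
\end{equation}

On $D$, the function $P_{N_0}f$ differs from its $2\pi$-periodization by $O(m^{-\infty})$. The periodization is a combination of $O(N_0^d)$ functions $\cos(k\cdot x)$ and $\sin(k\cdot x)$, with bounded coefficients that are linear in $f$. Replace each of these by its piecewise linear interpolant in $k\cdot x$, with about $cmN_0^{-d}$ equally spaced knots. This gives a linear approximation of $P_{N_0}f$ by $m/2$ fixed neurons, with error at most
\begin{equation}\label{low}
CN_0^{3d+2}m^{-2}.
\end{equation}

A smooth, even, homogeneous partition of unity splits $(P_N-P_{N/2})f$ into $d$ real pieces, the $j$th having spectrum in $|\xi_j|\ge|\xi|/d$. We call these pieces \emph{blocks}. By symmetry it suffices to treat a block $F$ with $j=1$. Its spectrum lies in $N/(4d)\le|\xi_1|\le N$, $|\xi'|\le d|\xi_1|$. Since $F$ is the convolution of $f$ with a rescaled Schwartz kernel whose moments vanish, we have $|F|\le CN^{-r}$, and $|F(x)|\le C_A(N|x|)^{-A}$ outside $[-3,3]^d$ for every $A$.

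We split $F$ into ridge functions with equally spaced slopes, as in the linogram method of tomography \cite{EH}. For $u\in N^{-1}\ZZ^{d-1}$ put
\[
\gamma_u(\tau)=(2\pi)^{-d}|\tau/N|^{d-1}\hat F(\tau,\tau u),\qquad g_u(t)=\int\gamma_u(\tau)e^{i\tau t}d\tau .
\]
The functions $g_u$ are real, depend linearly on $f$, and vanish for $|u|>d$.

\begin{lemma}\label{ridge}
\begin{itemize}
\item[(a)] $F(x)=\sum_ug_u(x_1+u\cdot x')+O(m^{-\infty})$ on $\RR\times[-1,1]^{d-1}$.
\item[(b)] $|\sum_u\gamma_u(\tau)e^{iu\cdot\eta}|\le CN^{-r}$ for all $\tau\in\RR$ and $\eta\in\RR^{d-1}$.
\item[(c)] $\sum_u\|g_u\|_2^2\le CN^{-2r}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tilde F(\tau,x')$ be the Fourier transform of $F$ in $x_1$, so that $|\tilde F|\le CN^{-r}$. For $N/(4d)\le|\tau|\le N$, Poisson's formula gives
\[
\sum_u\gamma_u(\tau)e^{i\tau u\cdot x'}=\frac1{2\pi}\sum_{n\in\ZZ^{d-1}}\tilde F\Big(\tau,x'+\frac{2\pi N}\tau n\Big).
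\]
The period lies between $2\pi$ and $8\pi d$. On the period cube centred at $0$, the terms with $n\ne0$ add up to $O(m^{-\infty})$. This proves (b), and Fourier inversion in $\tau$ gives (a). Parseval's identity on the cube, followed by integration in $\tau$, bounds the sum in (c) by $C\|F\|_2^2+O(m^{-\infty})$.
\end{proof}

The next lemma is a variant of the restricted isometry estimate of Rudelson and Vershynin \cite{RV}. A short proof is given in the appendix.

\begin{lemma}\label{sampling}
Let $\xi_1,\dots,\xi_n$, $n\le m$, be independent random functions on $D$ with $|\xi_i|\le1$ and Lipschitz constants at most $m^2$. For a signed measure $\nu$ on $D$ put $Q(\nu)=\sum_i\nu(\xi_i)^2$ and $\bar Q(\nu)=\EE Q(\nu)$. With probability at least $3/4$, simultaneously for all $\|\nu\|\le1$,
\[
Q(\nu)\le C\big(\bar Q(\nu)+\log^3m\big),\qquad\bar Q(\nu)\le C\big(Q(\nu)+\log^3m\big).
\]
\end{lemma}

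\subsection{Tools for the lower bounds}\label{tools}

For $\theta=(t,u)\in\RR\times\RR^{d-1}$ let $h_\theta(x')=t+u\cdot x'$. We use the Radon transform in the form
\[
\Rad w(\theta)=\int w(h_\theta(x'),x')\,dx'.
\]
Integration by parts shows that this is the integral of $\partial_1^2w$ against the neuron $\sigma(x_1-h_\theta(x'))$. The following interpolation theorem is our main tool. It is proved in the appendix.

\begin{lemma}\label{interp}
Let $d\ge2$, let $A$ be a positive integer, and let $K\ge1$. Let $\Xi\subset\RR^d$ be a finite set with $\sum_{\theta\in\Xi}\br\theta^{-A}\le K$. For every real Schwartz function $\Phi$ there is a real function $w$, vanishing for $|x'|>1$, such that $\Rad w=\Phi$ on $\Xi$ and
\[
|\partial_1^jw(x)|\le CK^{\max\{j,1\}}\br{x_1}^{-A},\qquad0\le j\le9 .
\]
The constant depends only on $d$, $A$ and finitely many Schwartz seminorms of $\Phi$.
\end{lemma}

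The lemma can be rescaled, because the transform of $w((x_1-h_{\theta_0}(x'))/\rho,x')$ is $\Rad w((\theta-\theta_0)/\rho)$.

Now fix an arbitrary hidden layer with $m$ neurons. A union bound on the sphere gives a unit vector whose angle with each of the $m$ hyperplanes is at least $c/m$. Take it as the $x_1$-axis. Dilate by a constant so that the image of $D$ contains
\[
\Omega=\{|x_1|\le2a,\ |x'|\le2a\},\qquad a=100d .
\]
Every network with this hidden layer then lies in the space $V$ spanned by the affine functions and by $\sigma(x_1-h_\theta(x'))$, $\theta\in\Theta$. Here $\Theta$ has at most $m$ points, all with $|u|\le Cm$. In the lower bounds, errors are measured in $L_\infty(\Omega)$.

The functions in Lemma \ref{interp} extend beyond $\Omega$. Their tails are small, but the outer weights are unbounded, so discarding the tails needs a proof. A \emph{test functional} and its \emph{symbol} are given by
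\[
\Lambda(g)=\int_Z\int_{-2a}^{2a}g(x_1,X(z))\,\partial_1^2w(x_1,z)\,dx_1dz,\qquad
\Phi_\Lambda(\theta)=\int_Zw\big(h_\theta(X(z)),z\big)\,dz .
\]
Here $Z$ is a disjoint union of at most $d+2$ unit balls of dimension less than $d$, and $X:Z\to\RR^{d-1}$ is continuous with $|X|\le a$. The next lemma is also proved in the appendix.

\begin{lemma}\label{tails}
For every $B\ge1$ there are a number $B'=B'(B,d)$ and a set $\Theta'\subset\RR^d$ of at most $9^dm$ points with the following property. Suppose that $\Phi_\Lambda=0$ on $\Theta'$. Suppose also that, for $0\le j\le9$, we have $|\partial_1^jw|\le m^B$ everywhere and $|\partial_1^jw|\le m^{-B'}$ for $|x_1|\ge a-1$. Then
\[
|\Lambda(g)|\le Cm^{-1}\|g\|_{L_\infty(\Omega)},\qquad g\in V .
\]
\end{lemma}

In our applications, $w$ is built from $m^{O(1)}$ rescaled functions as in Lemma \ref{interp}, and all scales and amplitudes are bounded by powers of $m$ that depend only on $d$. So one value $B=B(d)$ serves throughout. We fix it and the corresponding set $\Theta'$. The condition on the tails is then met by taking $A$ large.

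Let $N$ be an integer with $m^{1/(d+1)}\le N\le m^{1/d}$, and put $K=C_0mN^{-d}$. Call $\theta$ \emph{sparse} if
\[
\sum_{\theta'\in\Theta'}\br{N(\theta'-\theta)}^{-d-1}\le K .
\]
The integral of the left side over $\theta$ is at most $CmN^{-d}$. We choose $C_0\ge1$ so that the points which are not sparse have measure at most $1/10$.

Let $B^+\subset\RR^{d-1}$ be the unit ball centred at $x^+=(4,0,\dots,0)$. Fix a real Schwartz function $\psi_0\ne0$ with spectrum in $1\le|\tau|\le2$, and set $w_0(x)=\psi_0(x_1)\chi(x'-x^+)$. The function $\Phi_0=\Rad w_0$ is a Schwartz function, since its Fourier transform is a multiple of $|\tau|^{1-d}\hat\psi_0(\tau)\chi(\eta/\tau-x^+)$. For $|\theta|\le10d$ define
\[
\varphi_\theta(x)=(\partial_1^2w_0)\big(N(x_1-h_\theta(x')),x'\big),\qquad\omega_\theta(x)=\br{N(x_1-h_\theta(x'))}^{-2}.
\]
Thus $\omega_\theta$ marks a slab of thickness $1/N$, and $\varphi_\theta$ oscillates on the part of the slab above $B^+$. We have
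\begin{equation}\label{packet}
|\partial^\alpha\varphi_\theta|+|\partial^\alpha\omega_\theta|\le C_\alpha N^{|\alpha|}\omega_\theta,\qquad\int_\Omega\varphi_\theta^2\ge\frac cN,\qquad\int_\Omega\omega_\theta\le\frac CN .
\end{equation}

\begin{lemma}\label{slab}
If $\theta$ is sparse and $|\theta|\le10d$, there is a signed measure $\nu_\theta$ on $\Omega\cap\{|x'|\le1\}$, with density bounded in absolute value by $CK^2\omega_\theta$, such that
\begin{equation}\label{transfer}
\Big|\int_\Omega g\varphi_\theta-\nu_\theta(g)\Big|\le Cm^{-1}\|g\|_{L_\infty(\Omega)},\qquad g\in V .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{interp} to $\Phi_0$ and $\Xi=N(\Theta'-\theta)$, obtaining $w$. The test functional defined by $N^{-2}(w_0-w)(N(x_1-h_\theta(x')),x')$ has symbol zero on $\Theta'$. Lemma \ref{tails} gives (\ref{transfer}), where $\nu_\theta$ has density $(\partial_1^2w)(N(x_1-h_\theta(x')),x')$.
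\end{proof}

Below, $\epsilon_\theta$ denote independent uniform random signs.

\begin{lemma}\label{family}
Let $\TT$ be a set of $N$ parameters with $|\theta|\le10d$, and let $G=\sum_{\theta\in\TT}\omega_\theta$. Let $\TT'\subset\TT$ have at least $N/2$ elements. Suppose that for $\theta\in\TT'$ there are signed measures $\nu_\theta$ on $\Omega\cap\{|x'|\le2\}$ satisfying (\ref{transfer}), and that
\[
\int_{\RR\times B^+}G^2\le C,\qquad\EE\Big\|\sum_{\theta\in\TT'}\epsilon_\theta\nu_\theta\Big\|\le C .
\]
Then $\sup_{f\in U^r}{\rm dist}(f,V)\ge cN^{-r}$.
\end{lemma}

\begin{proof}
Call the supremum $E$. Put
\[
f=\frac1{1+G}\sum_{\theta\in\TT'}\epsilon_\theta\varphi_\theta,\qquad\nu=\sum_{\theta\in\TT'}\epsilon_\theta(\varphi_\theta\,dx-\nu_\theta),\qquad J=\sum_{\theta\in\TT'}\varphi_\theta^2 .
\]
By (\ref{packet}), $|\partial^\alpha f|\le C_\alpha N^{|\alpha|}$, so $cN^{-r}f\in U^r$. The function $J$ is supported above $B^+$ and is at most $CG$. Since $\nu_\theta(f)=0$, the Cauchy--Schwarz inequality gives
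\[
\EE\,\nu(f)=\int_\Omega\frac J{1+G}\ge\frac{(\int_\Omega J)^2}{\int_\Omega J(1+G)}\ge c .
\]
A best approximation $g\in V$ of $f$ is bounded by $C$ on $\Omega$. Hence $\nu(f)=\nu(f-g)+\nu(g)\le CEN^r\|\nu\|+CN/m$. Take expectations, and use $\EE\|\nu\|\le C$ and $N\le\sqrt m$.
\end{proof}

\section{Proof of the Main Results by Overlapping Slabs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{linear}]
\emph{Upper bound.} Let $I_h$ be piecewise linear interpolation with knots $h\ZZ$. Expanding the $h$-periodic function $e^{-i\tau t}I_he^{i\tau t}$ gives
\[
I_he^{i\tau t}-e^{i\tau t}=\sum_{l\in\ZZ}a_l(h\tau)e^{i(\tau+2\pi l/h)t},\qquad a_l(\xi)=\frac{\sin^2(\xi/2)}{(\xi/2+\pi l)^2}-\delta_{l0}.
\]
The fractions add up to $1$, so $\sum_l|a_l(\xi)|=2|a_0(\xi)|\le\xi^2$. For a block $F$, Lemma \ref{ridge}(b) yields
\begin{align*}
\Big|\sum_u(I_hg_u-g_u)(x_1+u\cdot x')\Big|
&\le\int_{-N}^N\sum_l|a_l(h\tau)|\,\Big|\sum_u\gamma_u(\tau)e^{i(\tau+2\pi l/h)u\cdot x'}\Big|\,d\tau\\
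&\le CN^{3-r}h^2 .
\end{align*}
On $D$, the function $\sum_u(I_hg_u)(x_1+u\cdot x')$ uses $O(N^{d-1}/h)$ fixed neurons when $h\le1$. So $m_N\ge CN^{d-1}$ neurons give the error $CN^{2d+1-r}m_N^{-2}+O(m^{-\infty})$.

Choose $N_1\asymp m^{2/(2d+1)}$ and $m_N=\lfloor cm(N/N_1)^\varepsilon\rfloor$, with $2\varepsilon<2d+1-r$. For small $c$, the blocks use at most $m/2$ neurons in total. Their errors add up to at most $CN_1^{2d+1-r}m^{-2}\le CN_1^{-r}$. For small $\varepsilon$, the same bound holds for (\ref{low}). By (\ref{decomp}), $\Elin\le CN_1^{-r}$.

\emph{Lower bound.} Let $T$ be linear with values in $H_m$, and let $E$ be its error on $U^r$. For each hyperplane meeting the interior of $D$, the jump of the normal derivative of $Tf$ across it is a linear functional of $f$. If $m+1$ of these functionals were nonzero, some $f$ would lie outside all their kernels, and $Tf$ would not belong to $H_m$. So the range of $T$ lies in a space $V$ as in Section \ref{tools}.

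Take $N\asymp m^{2/(2d+1)}$, so that $K^2\asymp N$. We may assume that $EN^r$ is smaller than a suitable constant. Put $e_\theta=\varphi_\theta-T\varphi_\theta$. Then $|e_\theta|\le CEN^r$ on $\Omega$, and $e_\theta$ depends continuously on $\theta$. For sparse $\theta$, apply Lemma \ref{slab} with $g=T\varphi_\theta$. By (\ref{packet}) we have $\int_\Omega g\varphi_\theta\ge c/N$, while $g=-e_\theta$ where $|x'|\le1$. Integration over the sparse $\theta\in[0,1]^d$ gives
\begin{equation}\label{average}
\frac c{NK^2}\le\int_{\Omega\cap\{|x'|\le1\}}\int_{[0,1]^d}|e_\theta(x)|\,\omega_\theta(x)\,d\theta\,dx .
\end{equation}

Fix $x$ with $|x'|\le1$, and use $s=h_\theta(x')$ and $u=(u_2,\dots,u_d)$ as coordinates for $\theta$. Fix $s,u_3,\dots,u_d$, and let $u_2$ run through a progression with step $1/N$, keeping only those $\theta$ that lie in $[0,1]^d$. For $y'\in B^+$ the heights $h_\theta(y')=s+u\cdot(y'-x')$ are $1/N$-separated. So $\sum\omega_\theta\le C$ above $B^+$, and $cN^{-r}\sum\pm\varphi_\theta\in U^r$ for every choice of signs. Choose the signs of the numbers $e_\theta(x)$. Linearity of $T$ gives $\sum|e_\theta(x)|\le CEN^r$.

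Averaging over the progressions gives $\int|e_\theta(x)|\,du_2\le CEN^{r-1}$. Since $\omega_\theta(x)=\br{N(x_1-s)}^{-2}$, the inner integral in (\ref{average}) is at most $CEN^{r-2}$. Hence $EN^r\ge cN/K^2\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{besicovitch}]
Take $N=2^q$ with $N^d\asymp m(\log m)^{-1/4}$. Then $K^4\asymp q$. We use Keich's form \cite{Keich} of the Besicovitch construction. Put $y_j=-1+2j/q$, and consider the $N$ affine functions
\[
\ell_b(x')=\sum_{j=1}^qb_j2^{-j}(x_2-y_j),\qquad b\in\{0,1\}^q .
\]
Let $\TT$ consist of the parameters of $\ell_b+h_{\theta^*}$. By averaging, we can choose $\theta^*\in[0,1]^d$ so that at least half of them are sparse. These form $\TT'$, and we take $\nu_\theta$ from Lemma \ref{slab}.

On $B^+$ the numbers $x_2-y_j$ exceed $1$ and decrease in $j$. If $b$ and $b'$ first differ at the index $j$, it follows that
\[
|\ell_b-\ell_{b'}|\ge(x_2-y_j)\Big(2^{-j}-\sum_{j<i\le q}2^{-i}\Big)\ge\frac1N .
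\]
Hence $G\le C$ above $B^+$, and $\int_{\RR\times B^+}G^2\le C$.

If instead $y_{j-1}\le x_2\le y_j$, the terms of $\ell_b$ with index at least $j$ contribute $O(2^{-j}/q)$. So the values $\ell_b(x')$ lie in $2^{j-1}$ intervals of length $O(2^{-j}/q)$. For $W=\max_{\theta\in\TT}\omega_\theta$ this gives $\int W\,dx_1\le C(1/q+2^j/N)$. Each $j$ corresponds to an $x_2$-interval of length $2/q$, and therefore $\int_{|x'|\le1}W\le C/q$. Consequently,
\[
\EE\Big\|\sum_{\theta\in\TT'}\epsilon_\theta\nu_\theta\Big\|\le CK^2\int_{|x'|\le1}\Big(\sum_{\theta\in\TT}\omega_\theta^2\Big)^{1/2}\le CK^2\int_{|x'|\le1}(WG)^{1/2}\le\frac{CK^2}{\sqrt q}\le C .
\]
Lemma \ref{family} gives $\Efix\ge cN^{-r}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{fixed}]
Take $N_1\asymp m^{1/(d+1/4)}$ and consider a block $F$ at frequency $N$. Choose a real Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]$ and spectrum in $[-2,2]$. The sampling theorem gives
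\[
g_u(t)=\sum_{k\in\ZZ}g_u(k/N)\psi(Nt-k),\qquad\sum_k|g_u(k/N)|^2=N\|g_u\|_2^2 .
\]
Replace $\psi$ by $\psi_*(t)=\psi(t)\chi(t/N_0)$. By Lemma \ref{ridge}, on $[-2,2]\times[-1,1]^{d-1}$,
\[
F=\sum_{i=1}^nc_i\psi_i+O(m^{-\infty}),\qquad n\le CN^d,\qquad\sum_ic_i^2\le CN^{1-2r}.
\]
Here the $\psi_i$ are the functions $\psi_*(N(x_1+u\cdot x')-k)$ with $|u|\le d$ and $|k|\le CN$. They do not depend on $f$.

Put $M=m^{1-2\varepsilon}N^{-d}\ge1$. Define $\psi_i^s$ by replacing $\psi_*$ with its piecewise linear interpolant on $(\ZZ+s)/M$, and let $\bar\psi_i=\int_0^1\psi_i^s\,ds$. Then $|\psi_i^s-\bar\psi_i|\le C_1M^{-2}$. Moreover, $\bar\psi_i$ is the convolution of $\psi_i$ in $x_1$ with the symmetric hat kernel of integral one and half-width $1/(NM)$. As $|\partial_1^2F|\le CN^{2-r}$, we get
\[
\Big\|F-\sum_ic_i\bar\psi_i\Big\|_{L_\infty(D)}\le CN^{-r}M^{-2}.
\]

Draw $s_i,s_i'$ independently and uniformly from $[0,1]$. Put $\xi_i=M^2(\psi_i^{s_i}-\bar\psi_i)/C_1$, and define $\xi_i'$ likewise. Fix an outcome for which Lemma \ref{sampling} holds both for $(\xi_i)$ and for $((\xi_i-\xi_i')/2)$. The span $V_N$ of all $\psi_i^{s_i}$ and $\psi_i^{s_i'}$ uses $O(N^dN_0M)=O(m^{1-\varepsilon})$ neurons, chosen independently of $f$.

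Let $\nu$ annihilate $V_N$, with $\|\nu\|\le1$. Then $\nu(\xi_i-\xi_i')=0$ for every $i$. The variables $\xi_i$ and $\xi_i'$ are independent and centred, so the second inequality of Lemma \ref{sampling} shows that $\bar Q(\nu)\le C\log^3m$ for the family $(\xi_i)$. The first inequality then gives $\sum_i\nu(\xi_i)^2\le C\log^3m$. Finally, $\nu(\bar\psi_i)=-C_1M^{-2}\nu(\xi_i)$. By the Hahn--Banach theorem and the Cauchy--Schwarz inequality,
\[
{\rm dist}(F,V_N)\le CN^{1/2-r}M^{-2}\log^{3/2}m\le CN^{2d+1/2-r}m^{-2+5\varepsilon}\le CN_1^{-r}m^{5\varepsilon}.
\]
Add the $O(\log m)$ blocks and use (\ref{decomp}) and (\ref{low}). The total error is at most $CN_1^{-r}m^{O(\varepsilon)}$, and $\varepsilon$ is arbitrary.
\end{proof}

For the lower bound we use slabs that meet with high multiplicity along flats of low codimension. The task is to move the measures $\nu_\theta$ onto these flats.

\begin{proof}[Proof of the lower bound in Theorem \ref{fixed}]
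Let $k$ attain the maximum defining $\kappa=\kappa_d$, and put $p=d-k$. Take an integer $q$ with $N=q^k\asymp m^{1/(d+\kappa)}$, so that $K\asymp N^\kappa$. For a small $\varepsilon>0$ set
\[
R=m^\varepsilon,\qquad n=KR^{d+1},\qquad L=R^{3d}K^{2/p},\qquad\delta^{-1}=R^{3d}(K^2N^{k-1})^{1/(p+1)}.
\]

\emph{Step 1: the slabs.} Define the invertible linear map
\[
\GG_0(t,u)=(t,\,t+u_2,\dots,t+u_k;\ u_{k+1},\dots,u_d).
\]
Let $\GG$ be uniformly distributed in a small fixed cube of matrices around $\GG_0$. Write points of $\RR^k\times\RR^p$ as $\vartheta=(s,v)$, and put $\pi_j\vartheta=(s_j,v)$ for $1\le j\le k$. If $(s,v)=\GG\theta$, then for $z\in\RR^p$ with $|z|\le1$,
\begin{equation}\label{flat}
s_j+v\cdot z=c_j(z)\,h_\theta(X_j(z)),\qquad\tfrac12\le c_j(z)\le2,\quad|X_j(z)|\le2,
\end{equation}
with $c_j$ and $X_j$ independent of $\theta$. Indeed, the left side is a linear form $\alpha t+\beta\cdot u$, and for $\GG=\GG_0$ it has $\alpha=1$ and $|\beta|\le\sqrt2$.

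With $\theta^*$ uniform in $[0,1]^d$ and independent of $\GG$, let
\[
\TT=\big\{\theta^*+\GG^{-1}(i/q,0):\ i\in\{1,\dots,q\}^k\big\}.
\]
Integrating first in $x_1$, as in C\'ordoba's argument \cite{Cordoba}, gives $\int_{\RR\times B^+}\omega_\theta\omega_{\theta'}\le CN^{-1}\br{N(\theta-\theta')}^{-1}$. Since $k\ge2$,
\[
\int_{\RR\times B^+}G^2\le C+\frac{Cq}N\sum_{i\in\ZZ^k,\ 0<|i|\le kq}\frac1{|i|}\le C .
\]

\emph{Step 2: general position.} For a parameter $\theta$ put $\Xi^*=N\GG(\Theta'-\theta)$ and $\Xi=\{\vartheta\in\Xi^*:|\vartheta|\le R\}$. Call $\theta$ \emph{good} if it is sparse and
\begin{align}
|\vartheta-\vartheta'|&\le L|v-v'|&&\text{for }\vartheta,\vartheta'\in\Xi,\label{g1}\\
|\pi_j(\vartheta-\vartheta')|&\ge\delta&&\text{for }\vartheta\in\Xi,\ |\vartheta|\le R-1,\ \vartheta'\in\Xi^*\setminus\Xi,\ 1\le j\le k.\label{g2}
\end{align}
Since $p+1<d$, Markov's inequality shows that all $\theta$ with $|\theta|\le10d$, apart from a set of measure $1/5$, are sparse and satisfy
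\[
\sum_{\theta'\in\Theta'}\br{N(\theta'-\theta)}^{-p-1}\le CmN^{-p-1}\le CKN^{k-1}.
\]
Fix such a $\theta$. Only the points $b\in N(\Theta'-\theta)$ with $|b|\le CR$ can give elements of $\Xi$, and by sparsity there are at most $Cn$ of them. The rows of $\GG$ are independent. So for any vector $b\ne0$, the probability that $l$ given coordinates of $\GG b$ are all at most $\rho$ in absolute value is at most $C(\rho/|b|)^l$. If $\GG b$ and $\GG b'$ form a pair as in (\ref{g2}), then $|b-b'|\ge c\br{b'}/R$. By a union bound, (\ref{g1}) or (\ref{g2}) fails with probability at most
\[
Cn^2L^{-p}+Cn(R\delta)^{p+1}KN^{k-1}=o(1).
\]
Given $\GG$, each member of $\TT$ is uniform on a unit cube inside $\{|\theta|\le10d\}$. It is therefore good with probability at least $4/5-o(1)$. Fix $\GG$ and $\theta^*$ so that the set $\TT'$ of good members has at least $N/2$ elements.

\emph{Step 3: a decomposition on $\Xi^*$.} Fix $\theta\in\TT'$. We shall write $\Phi_0\circ\GG^{-1}$ on $\Xi^*$ as a sum of functions of $\pi_1\vartheta,\dots,\pi_k\vartheta$ and a small remainder. The construction is of Whitney type \cite[Chapter VI]{Stein}. A \emph{bump} of radius $\rho$ and height $H$ means a function $H\phi((\cdot-y)/\rho)$, with $\phi$ in a fixed bounded subset of $C_c^\infty$.

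Put $\Phi_1(\vartheta)=\Phi_0(\GG^{-1}\vartheta)\chi(2\vartheta/R)$ and $\rho_l=2^{-l}\delta/(LR)$. For each $l\ge0$, take a partition of unity $\{\eta_Q\}$ on $\RR^p$ by bumps of radius $\rho_l$ centred on $\rho_l\ZZ^p$. Let $\mathcal Q_l$ consist of those $Q$ for which there is $\vartheta_Q=(s^Q,v^Q)\in\Xi$ with $\eta_Q(v^Q)\ne0$, and fix one such point for each. Let $P_Q$ be the Taylor polynomial of degree one of $\Phi_1$ at $\vartheta_Q$. For any $l_1$, telescoping gives, on $\Xi$,
\begin{equation}\label{whitney}
\Phi_1=\sum_{Q\in\mathcal Q_0}\eta_QP_Q+\sum_{l=1}^{l_1}\ \sum_{Q\in\mathcal Q_l,\ Q'\in\mathcal Q_{l-1}}\eta_Q\eta_{Q'}(P_Q-P_{Q'})+\sum_{Q\in\mathcal Q_{l_1}}\eta_Q(\Phi_1-P_Q).
\end{equation}
Each $Q$ has $O(1)$ partners $Q'$ with $\eta_Q\eta_{Q'}\not\equiv0$. For these, $|\vartheta_Q-\vartheta_{Q'}|\le CL\rho_l$ by (\ref{g1}). Hence $P_Q-P_{Q'}$ has gradient $O(L\rho_l)$ and value $O((L\rho_l)^2)$ at $\vartheta_Q$. All terms with $|\vartheta_Q|>R-1$ vanish identically.

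In the first two sums, expand each affine factor about $\vartheta_Q$ and write it as a sum of affine functions of $\pi_1\vartheta,\dots,\pi_k\vartheta$ with the same bounds. Multiply the $j$th part by $\chi((s_j-s_j^Q)/(C_2L\rho_l))$. In the last sum, multiply each term by $\chi((s-s^Q)/(C_2L\rho_{l_1}))$. For a large constant $C_2$, this changes nothing on $\Xi$, by (\ref{g1}). Since $L\rho_l\le\delta/R$, all the new terms vanish on $\Xi^*\setminus\Xi$ by (\ref{g2}), and so does $\Phi_1$. Thus the modified identity holds on all of $\Xi^*$.

Each new term of level $l$ in the first two sums depends only on one $\pi_j\vartheta\in\RR^{1+p}$. It is a sum of $O(L)$ bumps of radius $\rho_l$ and height $H_l$, where $H_0=1$ and $H_l=(L\rho_l)^2$ for $l\ge1$. The centres of these bumps have $v=v^Q$ and are $\rho_l$-separated in $s_j$.

\emph{Step 4: interpolation.} For $Q\in\mathcal Q_l$ put $n_Q=\sum_{\vartheta\in\Xi}\br{(v-v^Q)/\rho_l}^{-A}$. For $A>p$ we have $n_Q\ge1$ and $\sum_{Q\in\mathcal Q_l}n_Q\le Cn$. If $y$ is the centre of one of the bumps just described, then (\ref{g2}) gives, for large $A$,
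\[
\sum_{\vartheta\in\Xi^*}\br{(\pi_j\vartheta-y)/\rho_l}^{-A}\le n_Q+CmR^{-A}\le2n_Q .
\]
Apply the rescaled Lemma \ref{interp} in dimension $1+p$ to this bump and the set $\pi_j\Xi^*$. We obtain a function of $(x_1,z)$, $|z|\le1$, whose second $x_1$-derivative is bounded by
\[
CH_l\rho_l^{-2}n_Q^2\,\br{(x_1-h_y(z))/\rho_l}^{-A}.
\]
Let $W_{j,\theta}$ be the sum of all these functions for the index $j$. For each term, the $O(L)$ majorants are $\rho_l$-separated translates in $x_1$, centred within $O(R)$ of zero. Therefore
\begin{equation}\label{cost}
\big\|\br{x_1}\partial_1^2W_{j,\theta}\big\|_2\le CR\sum_{l\ge0}\sum_{Q\in\mathcal Q_l}H_l\rho_l^{-2}n_Q^2(L\rho_l)^{1/2}\le CR^{5/2}n^2L^2\delta^{-3/2}=:\Gamma .
\end{equation}

The last sum in (\ref{whitney}) has become a sum of $O(nL^k)$ bumps in $\RR^d$, of radius $\rho_{l_1}$ and height $(L\rho_{l_1})^2$. The remaining difference $\Phi_0\circ\GG^{-1}-\Phi_1$ has all Schwartz seminorms $O(m^{-\infty})$. Compose these functions with $\GG$, and interpolate them on $N(\Theta'-\theta)$ by Lemma \ref{interp}, using the trivial bound $9^dm$ in place of $K$. Their interpolants add up to a function $W_{0,\theta}$ with
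\[
\|\partial_1^2W_{0,\theta}\|_1\le Cm^2nL^{k+2}\rho_{l_1}+O(m^{-\infty})\le1,
\]
provided we choose $l_1$ with $\rho_{l_1}\asymp m^{-C_3}$ for a large $C_3=C_3(d)$.

\emph{Step 5: conclusion.} Form a test functional from the following $k+1$ pieces:
\begin{align*}
&N^{-2}(w_0-W_{0,\theta})\big(N(x_1-h_\theta(x')),x'\big),&&X(x')=x',\\
&-N^{-2}W_{j,\theta}\big(Nc_j(z)[x_1-h_\theta(X_j(z))],z\big),&&X=X_j,\quad1\le j\le k .
\end{align*}
By (\ref{flat}) and Steps 3 and 4, its symbol vanishes on $\Theta'$. It has the form $\varphi_\theta\,dx-\nu_\theta$, with $\nu_\theta$ supported in $|x'|\le2$. Lemma \ref{tails} gives (\ref{transfer}).

It remains to bound $\EE\|\sum_{\TT'}\epsilon_\theta\nu_\theta\|$. The functions $W_{0,\theta}$ contribute at most $C$. Fix $j\ge1$. By (\ref{flat}), for $\theta\in\TT$ the function $h_\theta(X_j(z))$ depends only on the $j$th index $i_j$. So the slabs fall into $q$ groups of at most $q^{k-1}$ members, and within a group the functions $W_{j,\theta}$ undergo the same change of variables. By (\ref{cost}), the Cauchy--Schwarz inequality and orthogonality of the signs, each group contributes at most $CN^{-1}q^{(k-1)/2}\Gamma$. Hence
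\[
\EE\Big\|\sum_{\theta\in\TT'}\epsilon_\theta\nu_\theta\Big\|\le C+CN^{-\frac{k-1}{2k}}\Gamma\le C+CN^{\mu/2+O(\varepsilon)},
\]
where
\[
\mu=\kappa\Big(4+\frac8p+\frac6{p+1}\Big)-(k-1)\Big(\frac1k-\frac3{p+1}\Big).
\]
The definition of $\kappa_d$ gives $\mu<0$. For small $\varepsilon$, Lemma \ref{family} applies and yields $\Efix\ge cN^{-r}$.
\end{proof}

\section{Discussion}

Rates for ReLU networks are often compared, as in \cite{MaoZhou}, with the lower bound $cm^{-r/d}$ of DeVore, Howard and Micchelli \cite{DHM} for continuous parameter selections. That bound counts only parameters. Our theorems show that it is not sharp for linear methods or fixed ReLU neurons when $d\ge2$. The obstruction needs both the kink of the activation and a second variable. It is absent for smooth activations \cite{Mhaskar}, and for $d=1$ and $r\le2$, where piecewise linear interpolation gives $m^{-r}$.

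The rate in Theorem \ref{linear} cannot persist for $r>2d+1$. On a line, a function in $H_m$ has at most $m$ knots, so the error for the single function $x_1^2$ is at least $cm^{-2}$. For the same reason, the upper bound in Theorem \ref{fixed} cannot persist for $r>2d+1/2$.

The lower bounds in Theorems \ref{besicovitch} and \ref{fixed} hold for every hidden layer. In particular, they bound the worst-case error of every realization of a ReLU random feature model, whatever the sampling distribution.

We have not determined the exact order of $\Efix$ in any given dimension $d\ge2$. For $2\le d\le7$ we prove only a logarithmic loss, and we do not claim that the threshold $d=8$ or the number $\kappa_d$ is best possible.

\section*{Appendix}

Here we prove Lemmas \ref{sampling}, \ref{interp} and \ref{tails}. The first proof uses Maurey's empirical method. The second rests on the fact that $w$ is supported in a cylinder when $\Rad w$ has spectrum in a cone; we interpolate within this cone by a smoothing iteration in the style of Nash and Moser. The third groups the neurons into clusters and bounds the low moments of each cluster.

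\begin{proof}[Proof of Lemma \ref{sampling}]
For $y>0$ let $Z(\nu,y)=\#\{i:|\nu(\xi_i)|>y\}$ and $\bar Z(\nu,y)=\EE Z(\nu,y)$. Take a grid in $D$ of spacing $m^{-4}$. For dyadic $y\in[1/m,1]$, let $\mathcal M_y$ be the set of averages of $\lceil Cy^{-2}\log m\rceil$ measures, each equal to $0$ or to a signed unit mass on the grid. Then $\log\#\mathcal M_y\le Cy^{-2}\log^2m$. Chernoff's inequality and a union bound show that, with probability at least $3/4$, for all such $y$ and all $\nu'\in\mathcal M_y$, each of $Z(\nu',2y)$ and $\bar Z(\nu',2y)$ is at most twice the other plus $Cy^{-2}\log^2m$. Fix such an outcome.

Given $\|\nu\|\le1$, move its mass to the nearest grid points and sample from it to get a random $\nu'\in\mathcal M_y$. For any function $\xi$ satisfying the bounds of the lemma, Hoeffding's inequality gives $|\nu'(\xi)-\nu(\xi)|\le y$ except with probability $1/(4m)$. So there is one $\nu'$ for which this inequality holds for all the realized $\xi_i$, and for which its expected number of failures on a fresh copy of $(\xi_i)$ is at most $1$. It follows that
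\[
Z(\nu,4y)\le2\bar Z(\nu,y)+Cy^{-2}\log^2m,\qquad\bar Z(\nu,4y)\le2Z(\nu,y)+Cy^{-2}\log^2m .
\]
Multiply by $y^2$ and sum over the dyadic $y$. Values of size $O(1/m)$ contribute at most $C$ to $Q$ and $\bar Q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{interp}]
\emph{Step 1: one variable.} Let $\lambda,n\ge1$, and let finitely many real numbers $t_i$ satisfy $\sum_i\br{t_i}^{-A}\le n$. We construct a bounded smooth function $S$ with spectrum in $[\lambda,\infty)$ such that
\begin{equation}\label{peak}
S(t_i)=1,\qquad|S^{(b)}(t)|\le C_bY(t)^b\quad(b\ge0),\qquad Y(t)=n\lambda\br t^A .
\end{equation}
Write ${\rm i}$ for the imaginary unit in this step. Put $\delta_i=1/Y(t_i)$, so that $\sum_i\lambda\delta_i\le1$, and define
\[
S=1-\prod_iB_i,\qquad B_i(t)=1-e^{{\rm i}\lambda(t-t_i)}\frac{{\rm i}\delta_i}{t-t_i+{\rm i}\delta_i}.
\]
Then $S(t_i)=1$. The function $e^{-{\rm i}\lambda t}S$ is bounded and analytic in the upper half-plane, which gives the spectral condition.

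Let $k_i=\delta_i^2/((t-t_i)^2+\delta_i^2)$. For real $t$,
\[
|B_i|\le(1+\lambda\delta_i)\sqrt{1-k_i}\le e^{\lambda\delta_i-k_i/2},\qquad|B_i^{(b)}|\le C_bY^b(k_i+\lambda\delta_i)\quad(b\ge1).
\]
To check the second bound, note that $B_i^{(b)}$ is a sum of terms of size $\lambda^{b-l}\delta_i|t-t_i+{\rm i}\delta_i|^{-1-l}$, $0\le l\le b$. If $|t-t_i|\ge1$, each is at most $\lambda^b\delta_i$. Otherwise $\delta_i^{-1}\le CY$, so the term with $l=0$ is at most $CY^b\lambda\delta_i$, and the others are at most $CY^bk_i$. With $k=\sum_ik_i$, Leibniz's rule gives $|(1-S)^{(b)}|\le C_bY^b(1+k)^be^{-k/2}$. This proves (\ref{peak}).

\emph{Step 2: interpolation with spectrum in a cone.} Put $s=A+d+10$. Using a smooth multiplier in $t$, write $\Phi={\rm Re}\,F_0$, where $F_0$ is a Schwartz function with $t$-spectrum in $[-1,\infty)$. Let $R_j=M^j$, with $M\ge2$ chosen below. Put $\chi_j(u)=\chi(u/R_j)$, and let $\Pi_j$ be the Fourier multiplier $\chi(\eta/R_j)$ acting in $u$.

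Apply Step 1 to the first coordinates of the points of $\Xi$ with $|u|\le R_j$, taking $\lambda=3R_j$ and $n=CKR_j^A$. Call the result $S_j(t)$. Define
\[
F_{j+1}=(1-\chi_j)F_j+S_j\,(1-\Pi_j)(\chi_jF_j).
\]
Every $F_j$ has $t$-spectrum in $[-1,\infty)$, and
\begin{equation}\label{step}
F_j-F_{j+1}=(1-S_j)\chi_jF_j+S_j\,\Pi_j(\chi_jF_j).
\end{equation}
The first term on the right vanishes on $\Xi$. The second has spectrum in $\{\tau\ge2R_j,\ |\eta|\le R_j\}$.

For functions of $u$, let $\|\phi\|_{(l)}=\max_{|\beta|\le l}\sup_u\br u^l|\partial^\beta\phi|$. The operators $\chi_j$ and $\Pi_j$ are uniformly bounded in each of these norms. Taylor's formula and the vanishing moments of the kernel of $\Pi_j$ give
\[
\|(1-\chi_j)\phi\|_{(s)}+\|(1-\Pi_j)\phi\|_{(s)}\le CR_j^{-q}\|\phi\|_{(s+q)},\qquad q=(A+1)s+2 .
\]
Set
\[
[F]_{j,l}(t)=\max_{0\le b\le s}\big(KR_j^{A+1}\br t^A\big)^{-b}\|\partial_t^bF(t,\cdot)\|_{(l)} .
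\]
Since $S_j$ does not depend on $u$, (\ref{peak}) and Leibniz's rule imply
\[
[F_{j+1}]_{j+1,s+q}\le C_4[F_j]_{j,s+q},\qquad[F_{j+1}]_{j+1,s}\le C_4R_j^{-q}[F_j]_{j,s+q},
\]
with $C_4$ independent of $M$. Choose $M\ge C_4$. Then $[F_j]_{j,s}\le CM^{-(q-1)j}[F_0]_{0,s+q}$. By the rapid decay of $F_0$ in $t$,
\[
\|\partial_t^bF_j(t,\cdot)\|_{(s)}\le CM^{-j}K^b\br t^{-s},\qquad b\le s .
\]
The same estimates hold for $S_j\Pi_j(\chi_jF_j)$. Summing (\ref{step}), we find that $\Psi=\sum_jS_j\Pi_j(\chi_jF_j)$ equals $F_0$ on $\Xi$, has spectrum in $\{\tau\ge2,\ |\eta|\le\tau/2\}$, and satisfies
\begin{equation}\label{symbol}
|\partial_t^b\partial_u^\beta\Psi|\le CK^b\br t^{-s}\br u^{-s},\qquad b,|\beta|\le s .
\end{equation}

\emph{Step 3: Radon inversion.} Split $\Psi=\sum_\lambda\Psi_\lambda$ by a smooth dyadic partition in $\tau$, with $\lambda=1,2,4,\dots$. By (\ref{symbol}), for $|\beta|\le s$ and every integer $b$,
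\[
|\partial_t^b\partial_u^\beta\Psi_\lambda|\le C_b\lambda^b\min\{1,(K/\lambda)^s\}\br t^{-s}\br u^{-s}.
\]
Negative powers of $\partial_t$ are understood as Fourier multipliers. Put
\begin{align*}
w_\lambda(x)&=(2\pi)^{-d}\int\tau^{d-1}\hat\Psi_\lambda(\tau,\tau x')e^{i\tau x_1}d\tau\\
&=(2\pi)^{1-d}\int\big((-i\partial_t)^{d-1}\Psi_\lambda\big)(x_1-u\cdot x',u)\,du .
\end{align*}
The first formula shows that $\Rad w_\lambda=\Psi_\lambda$, and that $w_\lambda=0$ for $|x'|>1/2$. In the second formula we use, $d$ times, the identity
\[
x_l\int(\partial_t\phi)(x_1-u\cdot x',u)\,du=\int(\partial_{u_l}\phi)(x_1-u\cdot x',u)\,du,\qquad2\le l\le d .
\]
This gives
\[
|\partial_1^jw_\lambda(x)|\le C\lambda^j\min\{1,(K/\lambda)^s\}\ \lambda^{d-1}\br{\lambda x'}^{-d}\br{x_1}^{-A},\qquad j\le9 .
\]
So ${\rm Re}\sum_\lambda w_\lambda$ converges and has the required Radon transform on $\Xi$.

Finally, repeat the construction with the origin of $x'$ moved to $y'$, where $|y'|\le1/2$. This replaces $(t,u)$ by $(t+u\cdot y',u)$ and preserves the hypotheses up to constants. The resulting function depends continuously on $y'$. Let $w$ be its average over $y'$. Since $\int\lambda^{d-1}\br{\lambda(x'-y')}^{-d}dy'\le C$, summation over $\lambda$ gives the stated bounds.
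\end{proof}

\begin{proof}[Proof of Lemma \ref{tails}]
In this proof, $m^C$ denotes a power of $m$ that depends only on $d$. Let $0<\rho\le m^{-2}$. Join two points of $\Theta$ when their distance is at most $\rho$, and call the connected components clusters. Each has diameter at most $m\rho$. Choose a point $\theta_0$ in each cluster, and let $\Theta'$ be the union of the grids $\theta_0+\rho\{0,\dots,8\}^d$. We claim that if $w=0$ for $|x_1|\ge a$, then
\begin{equation}\label{raw}
|\Lambda(g)|\le m^C\Big(\rho^{-8}\max_{\Theta'}|\Phi_\Lambda|+\rho\|\partial_1^9w\|_\infty\Big)\qquad\text{for }g\in V,\ \|g\|_{L_\infty(\Omega)}\le1 .
\end{equation}
This implies the lemma. Indeed, cutting $w$ off smoothly between $|x_1|=a-1$ and $|x_1|=a$ changes $\Lambda(g)$ and $\Phi_\Lambda$ by $O(m^{-B'})$. Take $\rho=m^{-B-C-1}$, and then take $B'$ large.

Let $\beta_i$ be the coefficient in $g$ of the neuron with parameter $\theta_i=(t_i,u_i)$, and write $h_i=h_{\theta_i}$. Then $\Lambda(g)=\sum_i\beta_i\Phi_\Lambda(\theta_i)$. It suffices to bound the sum over one cluster $\mathcal C$, with chosen point $\theta_0$. If $|h_0(X(z))|\ge a+1$ for all $z$, this sum is zero. Otherwise, since $|u_0|\le Cm$, the set
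\[
\mathcal X=\{x':\ |x'|\le a+1,\ |h_0(x')|\le a+2\}
\]
contains a ball of radius $c/m$. We first show that $p_\tau(x')=\sum_{i\in\mathcal C}\beta_ie^{{\rm i}\tau h_i(x')}$ satisfies
\begin{equation}\label{expsum}
|p_\tau(x')|\le m^C\rho^{-2}(1+\tau^2),\qquad x'\in\mathcal X,\ \tau\in\RR .
\end{equation}

Put $\gamma=m^{-2d-2}$. Let $\mathcal E$ be the set of $|y'|\le2a$ for which $|h_i(y')-h_j(y')|\le\gamma\rho$ for some $i\in\mathcal C$ and $j\notin\mathcal C$. As $|\theta_i-\theta_j|>\rho$, its measure is at most $Cm^2\gamma$. Suppose that $y'\notin\mathcal E$ is within $c/m$ of $\mathcal X$. There is a smooth function $\zeta$, supported in $(-2a,2a)$, equal to $1$ at $h_i(y')$ for $i\in\mathcal C$ and to $0$ at all the other knots, with $|\zeta^{(l)}|\le C(\gamma\rho)^{-l}$ for $l\le2$. Then
\[
p_\tau(y')=\int g(t,y')\big(\zeta(t)e^{{\rm i}\tau t}\big)''dt ,
\]
so the bound (\ref{expsum}) holds at $y'$.

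To reach the exceptional points we use a standard device for exponential sums. For a vector $e$, the sequence $k\mapsto p_\tau(y'+ke)$ satisfies a nontrivial linear recurrence of order at most $m$, with coefficients independent of $y'$. Solving for the term with the largest coefficient gives
\[
|p_\tau(x')|\le\sum_{0<|k|\le m}|p_\tau(x'+ke)|.
\]
The vectors $e$ for which one of the points $x'+ke$ lies in $\mathcal E$ have measure at most $Cm^3\gamma$. This is less than the volume of the ball $|e|\le c/m^2$ in $\RR^{d-1}$. Choosing another $e$ in that ball proves (\ref{expsum}).

For $x'\in\mathcal X$, let $I$ be the interval of radius $Cm\rho$ about $h_0(x')$, with the knots of the cluster in its middle half. Given $\phi\in C^3(I)$, cut it off smoothly inside $I$, and apply Fourier inversion and (\ref{expsum}). Since $\int(1+\tau^2)|\hat\psi|\le C(\|\psi\|_2+\|\psi'''\|_2)$ for the truncated function $\psi$, we obtain
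\begin{equation}\label{cluster}
\Big|\sum_{i\in\mathcal C}\beta_i\phi(h_i(x'))\Big|\le m^C\rho^{-5}\|\phi\|_{C^3(I)}.
\end{equation}
Take $\phi(t)=((t-h_0(x'))/\rho)^l$ with $l\le8$. The sum in (\ref{cluster}) is then a polynomial in $x'$ of degree at most $8$, bounded by $m^C\rho^{-8}$ on a ball of radius $c/m$. Estimating its coefficients gives
\begin{equation}\label{moments}
\Big|\sum_{i\in\mathcal C}\beta_i\Big(\frac{\theta_i-\theta_0}\rho\Big)^\alpha\Big|\le m^C\rho^{-8},\qquad|\alpha|\le8 .
\end{equation}

Now expand $w(\cdot,z)$ to degree $8$ about $h_0(X(z))$. Only those $z$ with $X(z)\in\mathcal X$ contribute. The remainder has $C^3(I)$ norm at most $C(m\rho)^6\|\partial_1^9w\|_\infty$. By (\ref{cluster}), it contributes at most $m^C\rho\|\partial_1^9w\|_\infty$ to the sum over $\mathcal C$.

The Taylor polynomials contribute $\sum_{i\in\mathcal C}\beta_iP(\theta_i)$, where $P$ is a polynomial of degree at most $8$. On the grid $\theta_0+\rho\{0,\dots,8\}^d$ we have $|P-\Phi_\Lambda|\le C\rho^9\|\partial_1^9w\|_\infty$. So the coefficients of $P$ in powers of $(\theta-\theta_0)/\rho$ are at most $C(\max_{\Theta'}|\Phi_\Lambda|+\rho^9\|\partial_1^9w\|_\infty)$. Together with (\ref{moments}), this proves (\ref{raw}).
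\end{proof}

\end{document}
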